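# When Is a Moment Forest More Accurate Than Its Trees?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moment forest averages the parameter estimates of its trees. The usual argument for averaging is Jensen's inequality, which is empty for just-identified instrumental variables because convex losses then have infinite risk. We study this case with homoskedastic Gaussian errors, a common treatment effect, and leaves chosen independently of the estimation errors. We derive the forest's exact characteristic function, extending the Pillai–Meng Cauchy identity to nonzero means. If the structural and first-stage errors are uncorrelated, the forest is at least as accurate as its weakest tree under every increasing concave loss, whatever the instrument strength and leaf overlap. For a given forest of equally strong, linearly independent trees with sufficiently weak instruments, this ranking holds if the error correlation is below one half in absolute value and fails if it is above. At any correlation, averaging leaves the leading tail probability unchanged. With equally strong trees, it raises concave risk by at most a factor depending only on that correlation.

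Keywords: Moment Forests; Weak Instruments; Bagging; Cauchy Distribution

## 1 Introduction

A researcher who looks for heterogeneous effects with an instrument runs into a tradeoff. Each cut of the sample makes the subgroups more homogeneous and the first stage within them weaker. The resulting estimates are erratic, and it is tempting to stabilize them by averaging over many resamples. Asher, Nekipelov, Novosad, and Ryan (2016) build this step into their *moment forest*. Each tree solves a moment condition in its leaves, and the forest reports the mean of the solutions. They motivate the average by a reduction in mean squared error, and they apply it to 500 trees whose leaves contain fuzzy regression discontinuity estimates.

In such an application the forest estimate at a given covariate value is

$$\hat\theta=\sum_{j=1}^B w_j\,\frac{a_j'y}{a_j'd},\tag{1.1}$$

where $y$ is the outcome, $d$ is the treatment, and $a_j$ is the instrument restricted to the leaf of tree $j$. With Gaussian errors, no term in this sum has a mean (Kinal (1980)), so there is no mean squared error to reduce. Finite risk requires a loss that grows more slowly than the error, such as $|x|^p$ with $p<1$ or $\min(|x|,c)$. These losses are concave in $|x|$, and Jensen's inequality points the wrong way for them. This paper asks whether the forest is still more accurate than one of its trees.

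We answer the question in the homoskedastic Gaussian model, with a common effect and leaves that do not depend on the estimation errors. The answer turns on the correlation $\rho$ between the structural and first-stage errors. When $\rho=0$, the forest does at least as well as its weakest tree under every increasing concave loss. No other value of $\rho$ has this property for all forests and all instrument strengths. For a given forest of equally strong, linearly independent trees and sufficiently weak instruments, the property holds when $|\rho|<1/2$ and fails when $|\rho|>1/2$. Behind these results is an exact series for the law of (1.1). Its coefficients are positive integrals when $\rho=0$, and they can be compared one at a time.

The closest earlier result is due to Pillai and Meng (2016), who settled a conjecture of Drton and Xiao (2016). They show that $\sum_j w_jU_j/V_j$ is standard Cauchy when $U$ and $V$ are independent centered Gaussian vectors with a common covariance matrix. In our language, averaging changes nothing when the instrument is irrelevant. Liu (2026) extends that identity to infinitely many ratios, and Liu and Wang (2026) extend it to data-dependent weights. These identities use a rotational symmetry that a relevant instrument destroys. The law of one noncentral ratio is classical (Hinkley (1969)), but we know of no earlier series or risk ordering for an average of correlated ones. Our proof starts from a multivariate form of Boole's transformation, studied by Aomoto and Forrester (2000) and used for centered Gaussian vectors by Ouimet and Greaves (2026).

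There is also a literature on whether averaging helps. Proschan (1965) shows that it does for independent draws from a symmetric log-concave law. Chen, Embrechts, and Wang (2025) show that it hurts for Pareto variables with infinite mean. Andrews and Mikusheva (2022) study bagged GMM under weak identification in a setting where squared error risk is finite. Athey, Tibshirani, and Wager (2019) average moment conditions in place of estimates, a choice to which we return below.

We describe the estimator in Section 2 and derive its law in Section 3. Section 4 compares forests with trees. Section 5 treats the tails, the largest possible harm from averaging, and the averaging of moments. Section 6 relates the results to the original application, and Section 7 concludes.

## 2 The Estimator

Fix the covariate value at which the effect is estimated. We condition throughout on the instruments, the covariates, the training sample and the resampling draws.

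**ASSUMPTION 1.**

*(i) In the estimation sample, $d=m+v$ and $y=\theta d+X\beta+u$, where $m$ and $X$ are nonrandom. The pairs $(u_i,v_i)$ are i.i.d. normal with zero means, unit variances and correlation $\rho\in(-1,1)$.*

*(ii) The forest is (1.1), with nonrandom weights $w_j>0$ summing to one and nonrandom unit vectors $a_j$ satisfying $a_j'X=0$.*

*(iii) The vectors $a_1,\dots,a_B$ are linearly independent.*

The assumption is maintained in all that follows. Unit variances only fix the units. For two-stage least squares, $a_j$ is the instrument residualized within the leaf, and kernel or bootstrap weights simply change $a_j$. Part (ii) covers trees grown on one sample and estimated on resamples of another. It also covers repeated subsampling of a fixed leaf. It excludes growing one tree on outcomes that another tree uses for estimation.

Call $b_j=a_j'm$ the *strength* of tree $j$, so that $b_j^2$ is its concentration parameter. Changing the sign of $a_j$ if needed, we take $b_j\ge0$. The correlation matrix $\Sigma_{jk}=a_j'a_k$ measures the overlap of the leaves. With $U_j=a_j'u$, $V_j=a_j'v$ and $D_j=b_j+V_j$, the errors of the trees and of the forest are

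$$T_j=U_j/D_j,\qquad T=\sum_j w_jT_j .$$

A superscript $\mu$, as in $T^\mu$, refers to a single tree of strength $\mu$.

Write $\rho=\sin\alpha$ with $|\alpha|<\pi/2$, and set $s=\cos\alpha$, $\omega=e^{-i\alpha}$ and $\zeta=\omega/s=1-i\rho/s$. Then $U=\rho V+sG$, where $G\sim N(0,\Sigma)$ is independent of $V$. It follows that

$$T=\rho A+sSN,\qquad A=\sum_j w_j\frac{V_j}{D_j},\qquad S^2=\sum_{j,k}\frac{w_jw_k\Sigma_{jk}}{D_jD_k},\tag{2.2}$$

where $N$ is standard normal and independent of $D$. The variable $S$ is the delta-method standard error of the forest when the structural variance is known. For $\lambda>0$ and $z\in\mathbb C$, define

$$g(\lambda,z)=E\exp\{(1-z)\lambda A-\lambda^2S^2/2\}.$$

Since $\Sigma$ is positive definite, $|A|\le1+CS$ for some constant $C$, and so $g$ is entire in $z$. By (2.2), the characteristic function of $T$ is $\chi(\lambda)=g(s\lambda,\zeta)$ for $\lambda>0$.

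Let $\mathcal L$ be the class of nonzero, continuous, nondecreasing, concave functions $\ell$ on $[0,\infty)$ with $\ell(0)=0$ and $\int_1^\infty\ell(x)x^{-2}dx<\infty$. The last condition says that a tree has finite risk. Each such loss can be written as $\ell(x)=\int\min(x,c)\,\nu(dc)$ for the positive measure $\nu=-\ell''$. It therefore suffices to compare

$$R_c(T)=E\min(|T|,c)=\frac2\pi\int_0^\infty\{1-\operatorname{Re}\chi(\lambda)\}\,\frac{1-\cos c\lambda}{\lambda^2}\,d\lambda\tag{2.3}$$

for each $c>0$. The second equality follows from $\int_0^\infty(1-\cos x\lambda)\lambda^{-2}d\lambda=\pi|x|/2$.

The weak inequalities in Theorems 2, 4 and 5 do not need part (iii). Their constants are free of $\Sigma$, so one may apply them to $(1-\epsilon)\Sigma+\epsilon I$, let $\epsilon\downarrow0$, and use the continuous mapping theorem.

## 3 Econometric Theory

### 3.1 The exact law of a forest

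Let $J=(j_1,\dots,j_n)$ be a list of trees, with repeats allowed. Let $b_J=(b_{j_i})_i$, $\Sigma_J=(\Sigma_{j_ij_l})_{i,l}$ and $w_J=\prod_iw_{j_i}$. For $t\in\mathbb R^n$, put $\sigma(t)=b_J-\Sigma_Jt$. Define $\Omega_J=\{t:t_i\sigma_i(t)>0\text{ for all }i\}$ and

$$M_J(z)=\int_{\Omega_J}\prod_{i=1}^n|\sigma_i(t)|\,\exp\Big\{-z\,b_J't+\frac{z^2}2t'\Sigma_Jt\Big\}dt,\qquad M_n(z)=\sum_{J\in\{1,\dots,B\}^n}w_JM_J(z),$$

with $M_0=1$.

We record two facts about $\Omega_J$. For $t\in\Omega_J$, let $\tau_j$ be the sum of the $t_i$ with $j_i=j$. Then $\sigma_i(t)=(b-\Sigma\tau)_{j_i}$, so coordinates belonging to the same tree have the same sign. Summing the inequalities $t_i\sigma_i>0$ gives

$$\tau'\Sigma\tau<b'\tau.\tag{3.4}$$

The first fact is a bound. By (3.4), $\|t\|_1=\|\tau\|_1$ and every $|\sigma_i|$ are at most a constant times $\|b\|$. Hence, for some $C_\Sigma$ depending only on $\Sigma$,

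$$|M_J(z)|\le(C_\Sigma\|b\|^2)^n\exp\{C_\Sigma\|b\|^2(1+|z|^2)\}.\tag{3.5}$$

The second fact concerns lists whose trees have a common strength $\mu$ and a common pairwise correlation $r$, including lists with only one distinct tree. For these, *$\Omega_J$ lies in the positive orthant*. Indeed, (3.4) forces some $\tau_k>0$. If also $\tau_j<0$, then $(b-\Sigma\tau)_j-(b-\Sigma\tau)_k=(1-r)(\tau_k-\tau_j)\geq0$, which contradicts the required signs.

**THEOREM 1.** *For all $\lambda>0$ and $z\in\mathbb C$,*

$$g(\lambda,z)=e^{-\lambda z}\sum_{n\ge0}\frac{(\lambda z^2)^n}{n!}M_n(z).\tag{3.6}$$

*In particular,*

$$\chi(\lambda)=e^{-\lambda\omega}\sum_{n\ge0}\frac{(\lambda\omega^2/s)^n}{n!}M_n(\zeta).\tag{3.7}$$

*Proof:*
Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and let $\xi(x)=(\lambda w_j/x_j)_j$. At $x=D$ we have $\xi'(x-b)=\lambda A$, $b'\xi=\lambda(1-A)$ and $\xi'\Sigma\xi=\lambda^2S^2$. Completing the square gives

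$$H(z):=e^{\lambda z}g(\lambda,z)=\int_{\mathbb R^B}\phi_\Sigma\big(x-b-\Sigma\xi(x)\big)\,e^{zb'\xi(x)}dx.\tag{3.8}$$

The function $H$ is entire, and by (3.5) so is the series in (3.6). It is enough to prove their equality at $z=i\kappa$ with $\kappa>0$.

We first need a one-dimensional Fourier transform. For real $\tau$ and $a$, set

$$k(\tau,a)=\mathbf 1\{\tau a>0\}\,|a|\sum_{n\ge1}\frac{(-1)^n(\tau a)^{n-1}}{(n-1)!\,n!}.$$

The sum equals $-\mathrm J_1(2\sqrt{\tau a})/\sqrt{\tau a}$, where $\mathrm J_1$ is the Bessel function. Thus $|k(\tau,a)|\le|a|$, and $k$ is jointly continuous wherever $\tau\ne0$. With $P_\epsilon(\tau)=\epsilon/\{\pi(\epsilon^2+\tau^2)\}$, we claim that

$$\frac1{2\pi}\int e^{i\tau x+ia/x-\epsilon|x|}dx=P_\epsilon(\tau)+\int P_1(r)\,k(\tau-\epsilon r,a)\,dr.\tag{3.9}$$

For $a>0$ and $\operatorname{Re}p>0$, termwise integration gives $e^{-a/p}=1+\int_0^\infty e^{-pr}k(r,a)\,dr$. Put $p=\eta+ix$, multiply by $e^{i\tau x-\epsilon|x|}/2\pi$, and integrate over $x$. Letting $\eta\downarrow0$ gives (3.9) by dominated convergence, since $|e^{-a/p}|\le1$. The case $a<0$ follows by reflecting $x$, and $a=0$ is immediate.

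Now insert the factor $e^{-\epsilon\|x\|_1}$ into (3.8) at $z=i\kappa$. The integral tends to $H(i\kappa)$ as $\epsilon\downarrow0$, because $H(0)<\infty$. Write $\phi_\Sigma$ as the Fourier integral of $e^{-\tau'\Sigma\tau/2}$, and put $\sigma=\kappa b-\Sigma\tau$. By Fubini's theorem and (3.9), the integral equals

$$\int_{\mathbb R^B}e^{-ib'\tau-\tau'\Sigma\tau/2}\prod_j\Big[P_\epsilon(\tau_j)+\int P_1(r)\,k(\tau_j-\epsilon r,\lambda w_j\sigma_j)\,dr\Big]d\tau .$$

Expand the product according to the set $E$ of indices that contribute the second term. For $j\notin E$, substitute $\tau_j=\epsilon r_j$. The Gaussian factor absorbs the bounds $\lambda w_j|\sigma_j|$, so the integrand is dominated by a constant times $e^{-c\|\tau_E\|^2}\prod_{j\notin E}P_1(r_j)$ for some $c>0$. Letting $\epsilon\downarrow0$ yields

$$H(i\kappa)=\sum_{E\subseteq\{1,\dots,B\}}\int_{\mathbb R^E}e^{-ib'\tau-\tau'\Sigma\tau/2}\prod_{j\in E}k(\tau_j,\lambda w_j\sigma_j)\,d\tau_E ,$$

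where $\tau_j=0$ for $j\notin E$.

Each integrand is supported in the bounded set $\tau'\Sigma\tau\le\kappa b'\tau$. We may therefore expand $k$ and integrate term by term. Rescale $\tau$ by $\kappa$, so that now $\sigma=b-\Sigma\tau$. The term with exponents $(n_j)_{j\in E}$ and $n=\sum n_j$ becomes

$$(\lambda z^2)^n\prod_{j\in E}\frac{w_j^{n_j}}{n_j!}\int e^{-zb'\tau+z^2\tau'\Sigma\tau/2}\prod_{j\in E}\mathbf 1\{\tau_j\sigma_j>0\}\,|\sigma_j|^{n_j}\frac{|\tau_j|^{n_j-1}}{(n_j-1)!}\,d\tau_E .$$

The factor $|\tau_j|^{n_j-1}/(n_j-1)!$ is what results from integrating over $n_j$ coordinates of a common sign whose sum is $\tau_j$. The integral is thus $M_J(z)$ for any list $J$ in which tree $j$ appears $n_j$ times. There are $n!/\prod n_j!$ such lists, which proves (3.6). *Q.E.D.*

When $b=0$, every $\Omega_J$ is empty. Then $\chi(\lambda)=e^{-\lambda\omega}$, and $T$ is Cauchy with location $\rho$ and scale $s$. This is the Pillai–Meng theorem. Setting $z=0$ gives $g(\lambda,0)=1$ for every $b$. That special case also follows from the known fact that $x\mapsto x-\Sigma\xi(x)$ preserves Lebesgue measure (Aomoto and Forrester (2000); Ouimet and Greaves (2026, equation 7)).

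### 3.2 Comparing the coefficients

Fix $\kappa>0$ and $\eta\ge0$. For $h\in\mathbb R^n$ and a symmetric matrix $Q$ with unit diagonal, define

$$I(h,Q)=\int_{[0,\infty)^n}\prod_i\big((h-Qt)_i\big)_+\exp\Big\{-\kappa\Big(h't-\frac12t'Qt\Big)-\eta\,\mathbf 1't\Big\}dt .$$

**LEMMA 1.** *If $h\ge h^0$, $Q\le Q^0$ and $Q^0\ge0$, all entrywise, then $I(h,Q)\ge I(h^0,Q^0)$.*

*Proof:*
For real $\beta$ and $x>0$,

$$\kappa\int_0^x(\beta-t)_+e^{-\kappa(\beta t-t^2/2)}dt=1-\exp\Big\{-\kappa\int_0^x(\beta-t)_+dt\Big\}.\tag{3.10}$$

This is nondecreasing in $\beta$, and strictly increasing for $\beta>0$. By mixing over $x$, the integral $\int_0^\infty F(t)(\beta-t)_+e^{-\kappa(\beta t-t^2/2)}dt$ is nondecreasing in $\beta$ for every nonnegative nonincreasing $F$.

Let $\sigma^0=h^0-Q^0t$ and $q^0=(h^0)'t-t'Q^0t/2$, and put

$$e_k=h_k-h_k^0+\sum_{l<k}(Q^0-Q)_{kl}\,t_l\ge0 .$$

Then $(h-Qt)_k\ge\sigma_k^0+e_k$ and $h't-t'Qt/2=q^0+\sum_kt_ke_k$. Define

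$$I_k=\int_{[0,\infty)^n}\prod_{i\le k}(\sigma_i^0+e_i)_+\prod_{i>k}(\sigma_i^0)_+\exp\Big\{-\kappa\Big(q^0+\sum_{i\le k}t_ie_i\Big)-\eta\,\mathbf 1't\Big\}dt .$$

We have $I(h,Q)\ge I_n$ and $I_0=I(h^0,Q^0)$.

To compare $I_k$ with $I_{k-1}$, fix every coordinate except $t_k$. None of $e_1,\dots,e_k$ depends on $t_k$. Since $Q^0\ge0$, the factors with $i\ne k$ and the factor $e^{-\eta\mathbf 1't}$ together form a nonincreasing function $F(t_k)$. Up to a positive constant, the rest of the integrand is $(\beta-t_k)_+e^{-\kappa(\beta t_k-t_k^2/2)}$ with $\beta=\sigma_k^0|_{t_k=0}+e_k$. Passing from $I_k$ to $I_{k-1}$ lowers $\beta$ by $e_k$ and changes nothing else. Hence $I_k\ge I_{k-1}$. *Q.E.D.*

## 4 Accuracy of Trees and Forests

### 4.1 Uncorrelated errors

We begin with a comparison that holds at every instrument strength.

**THEOREM 2.** *Suppose that $b_j\ge\mu\ge0$ for all $j$.*

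*(i) For every $\rho$ and every $\lambda>0$, $E\,e^{-\lambda S^2}\ge E\,e^{-\lambda/(\mu+N)^2}$.*

*(ii) If $\rho=0$, then $E\,\ell(|T|)\le E\,\ell(|T^\mu|)$ for every $\ell\in\mathcal L$.*

*Both inequalities are strict when $\mu>0$ and $B\ge2$. If also $\Sigma_{jk}\le r$ for all $j\ne k$, with $r\in[0,1)$, the weak inequalities hold with the single tree replaced by the forest that has weights $w$, common strength $\mu$ and common correlation $r$.*

*Proof:*
Take $\kappa=1$ and $\eta=0$. At $z=1$ the integrand of $M_J$ is positive, so we may discard the part of $\Omega_J$ outside the positive orthant. Lemma 1 then gives

$$M_J(1)\ge I(b_J,\Sigma_J)\ge I(\mu\mathbf 1,\mathbf 1\mathbf 1')=M_n^\mu(1).\tag{4.11}$$

The last equality holds because the domain for a single tree lies in the positive orthant. Since $\sum_Jw_J=1$, Theorem 1 gives $g(\lambda,1)\ge g^\mu(\lambda,1)$ for all $\lambda>0$. This is (i). When $\rho=0$ we have $\chi(\lambda)=g(\lambda,1)$, and (ii) follows from (2.3).

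For strictness, take $J=(j,k)$ with $j\ne k$. In the proof of Lemma 1, $e_2\ge(1-\Sigma_{jk})t_1>0$. For $0<t_1<\mu$, the function $F$ is positive near zero and $\beta>0$, so $I_2>I_1$ by (3.10). Hence $g(\lambda,1)>g^\mu(\lambda,1)$ for all $\lambda>0$.

For the last claim, replace $\mathbf 1\mathbf 1'$ in (4.11) by the matrix $\Sigma_J$ of the equicorrelated forest. Its domain also lies in the positive orthant. *Q.E.D.*

The last claim echoes the principle of Breiman (2001) that a forest benefits from strong trees and low correlations, in a setting with no variances. Part (i) needs no restriction on $\rho$. It implies, for example, that $E\,S^p\le E|\mu+N|^{-p}$ for $0<p<1$.

### 4.2 Correlated errors

Endogeneity can reverse the ranking. For weak instruments we can say where the reversal occurs.

**THEOREM 3.** *Suppose that $b_j=\mu$ for all $j$.*

*(i) Fix $\rho$, $w$ and $\Sigma$ with $B\ge2$, and let $\Delta=\sum_{j\ne k}w_jw_k(1-\Sigma_{jk})/(1+\Sigma_{jk})>0$. As $\mu\to0$, uniformly in $c>0$,*

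$$R_c(T^\mu)-R_c(T)=\frac{\Delta\mu^4}{6\pi s}\cdot\frac{c^2\{1+(1-4\rho^2)c^2\}}{(1+c^2)^2-4\rho^2c^2}+O\big(\mu^6\min(c^2,1)\big).\tag{4.12}$$

*If $|\rho|<1/2$, there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, the forest has strictly smaller risk than a tree under every $\ell\in\mathcal L$. If $|\rho|>1/2$ and $c^2>1/(4\rho^2-1)$, then $R_c(T)>R_c(T^\mu)$ for all sufficiently small $\mu>0$.*

*(ii) For every $\rho\ne0$, there are $\mu$, $B$ and $c$ such that the equally weighted forest with $\Sigma=I$ has $R_c(T)>R_c(T^\mu)$.*

*Proof:*
(i) The terms $n=0$ and $n=1$ of (3.7) are the same for the forest and the tree. For $J=(j,k)$ with $r=\Sigma_{jk}$, the domain lies in the positive quadrant. Rescaling by $\mu$ gives $M_J(\zeta)=\mu^4m(r)+O(\mu^6)$, where

$$m(r)=\int_{[0,\infty)^2}(1-t_1-rt_2)_+(1-t_2-rt_1)_+\,dt=\frac{3-r}{12(1+r)} .$$

To evaluate this integral, note that the half $t_1\ge t_2$ of its support is a triangle of area $1/\{2(1+r)\}$. The two linear factors take the values $(1,0,0)$ and $(1,1-r,0)$ at its vertices. The integral of their product is therefore the area times $(3-r)/12$.

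Since $m(r)-m(1)=(1-r)/\{6(1+r)\}$, we obtain $M_2(\zeta)-M_2^\mu(\zeta)=\Delta\mu^4/6+O(\mu^6)$. By (3.5), for small $\mu$ the terms with $n\ge3$ contribute $O(\mu^6\lambda^3e^{-s\lambda/2})$. Thus, uniformly in $\lambda>0$,

$$\chi(\lambda)-\chi^\mu(\lambda)=\frac{\Delta\mu^4}{12s^2}\,\omega^4\lambda^2e^{-\lambda\omega}+O\big(\mu^6\lambda^2e^{-s\lambda/4}\big).$$

Substitute this into (2.3). The remainder contributes $O(\mu^6\min(c^2,1))$. For the main term,

$$\operatorname{Re}\Big[\omega^4\int_0^\infty(1-\cos c\lambda)e^{-\lambda\omega}d\lambda\Big]=\operatorname{Re}\frac{c^2\omega^3}{\omega^2+c^2}=\frac{c^2(\cos\alpha+c^2\cos3\alpha)}{(1+c^2)^2-4\rho^2c^2}.\tag{4.13}$$

As $\cos3\alpha=s(1-4\rho^2)$, this proves (4.12). When $|\rho|<1/2$, the second fraction in (4.12) is at least $(1-4\rho^2)c^2/(1+c^2)$. The main term then exceeds the remainder for all $c$ at once if $\mu$ is small. When $|\rho|>1/2$, that fraction is negative for the stated values of $c$.

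(ii) With independent trees, $\chi(\lambda)=\chi^\mu(\lambda/B)^B$. By (3.7), this tends to $e^{\gamma\lambda}$ as $B\to\infty$, where $\gamma=\omega\{\zeta M_1^\mu(\zeta)-1\}$. So $T$ converges in law to a Cauchy variable $T_\infty$ with location $\operatorname{Im}\gamma$ and scale $-\operatorname{Re}\gamma$. As $\mu\to\infty$,

$$M_1^\mu(\zeta)=\int_0^{\mu^2}\Big(1-\frac r{\mu^2}\Big)e^{-\zeta r+\zeta^2r^2/(2\mu^2)}dr=\frac1\zeta+\frac1{\mu^2}\Big(\frac1\zeta-\frac1{\zeta^2}\Big)+O(\mu^{-4}).$$

The expansion is justified because the real part of the exponent is at most $-r/2$. It gives $\gamma=-i\rho/\mu^2+O(\mu^{-4})$.

Take $c=|\rho|/(2\mu^2)$. Then $P(|T_\infty|<c)=O(\mu^{-2})$. On the other hand,

$$P(|T^\mu|\le c/2)\ge P(|N|\le c\mu/4)-P(|N|>\mu/2),$$

which is of order $1/\mu$. For large $\mu$, therefore, $E(c-|T_\infty|)_+<E(c-|T^\mu|)_+$. By weak convergence the same inequality holds for $T$ when $B$ is large. This is the claim, since $R_c(T)=c-E(c-|T|)_+$. *Q.E.D.*

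The two failures have different sources. In part (ii), averaging removes almost all of the noise and leaves the forest concentrated on a small bias. In part (i), two trees are enough, and the threshold does not depend on their number, weights or overlap.

Power losses have thresholds of their own. For $0<p<1$, integrate (4.12) against $p(1-p)c^{p-2}dc$. Using (4.13) and $\int_0^\infty c^p(\omega^2+c^2)^{-1}dc=\pi\omega^{p-1}/\{2\cos(\pi p/2)\}$, we obtain

$$E|T^\mu|^p-E|T|^p=\frac{p(1-p)\,\Delta\,\cos\{(2+p)\alpha\}}{12s^2\cos(\pi p/2)}\,\mu^4+O(\mu^6).$$

The leading term changes sign at $|\rho|=\sin\{\pi/(4+2p)\}$. This threshold falls from $1/\sqrt2$ to $1/2$ as $p$ rises from zero to one.

## 5 Extensions

The results of this section hold for every $\rho\in(-1,1)$. Let $K=1+1/s$.

### 5.1 The tails of a forest

Let $\phi$ be the standard normal density. Conditioning on $D_j$ near zero gives the familiar tail of a single tree, $P(|T_j|>x)\sim2\phi(b_j)E|sN-\rho b_j|/x$. The forest inherits this tail, with an error that does not grow with the number of trees.

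**THEOREM 4.** *For all $B$, $w$, $b$, $\Sigma$ and all $x\ge2K$,*

$$\Big|P(T>x)-\sum_jw_jP(T_j>x)\Big|\le\frac{6K^2}{x^2}.$$

*The same bound holds for the lower tail.*

*Proof:*
Since $\operatorname{Re}\zeta=1$ and $\operatorname{Re}\zeta^2\le1$, we have $|M_n(\zeta)|\le M_n(1)$. All terms of (3.6) are nonnegative at $z=1$, and $g(n,1)\le1$. Hence $M_n(1)\le n!\,e^nn^{-n}\le e\sqrt n$ for $n\ge1$. Multiplying out (3.7) gives, for $\lambda\ge0$,

$$\chi(\lambda)=\sum_n\gamma_n\frac{\lambda^n}{n!},\qquad|\gamma_n|\le e\sqrt n\,K^n\quad(n\ge1).$$

The function $\chi$ is integrable. Indeed, $|\chi(\lambda)|\le Ee^{-s^2\lambda^2S^2/2}$, and $1/S$ is at most a constant times $|D_1|$. The Laplace transform of $\chi$ is thus analytic for $\operatorname{Re}p>0$ and continuous up to the imaginary axis. It equals $\sum_n\gamma_np^{-n-1}$ for $\operatorname{Re}p>K$, and by continuation for all $|p|>K$ with $\operatorname{Re}p\ge0$. By Fourier inversion, the density of $T$ is

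$$f(x)=\frac1\pi\operatorname{Re}\sum_n\gamma_n(ix)^{-n-1},\qquad|x|>K .$$

The same formula applies to the density $f_j$ of each $T_j$. The coefficients $\gamma_0$ and $\gamma_1$ of the forest are the $w$-weighted averages of those of its trees. So for $|x|\ge2K$,

$$\Big|f(x)-\sum_jw_jf_j(x)\Big|\le\frac{2e}\pi\,\frac{K^2}{|x|^3}\sum_{n\ge2}n\,2^{2-n}\le\frac{11K^2}{|x|^3}.$$

Integrating over either tail completes the proof. *Q.E.D.*

### 5.2 A bound on the harm from averaging

Theorem 3 shows that averaging can hurt. We now show that the damage is bounded, however many trees are used.

**THEOREM 5.** *There is an absolute constant $C$ such that, whenever $b_j=\mu\ge0$ for all $j$,*

$$E\,\ell(|T|)\le\frac{C}{\sqrt{1-\rho^2}}\,E\,\ell(|T^\mu|)\qquad\text{for every }\ell\in\mathcal L .$$

*Proof:*
Here $C$ denotes absolute constants that may change from line to line. For a single tree, the event $\{|U|\ge1/2,\ |V|\le1\}$ has probability above $1/4$. It follows that $R_c(T^\mu)\ge\frac18\min\{c,1/(1+\mu)\}$. Let $\psi(x)=\{P(|T|>x)-P(|T^\mu|>x)\}_+\le1$. Since $R_c(T)-R_c(T^\mu)\le\int_0^c\psi$ and $K\le2/s$, it is enough to show that

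$$\int_0^\infty\psi(x)\,dx\le\frac{CK}{1+\mu}.\tag{5.14}$$

Theorem 4 gives $\psi(x)\le12K^2/x^2$ for $x\ge2K$. This proves (5.14) for $\mu\le1$, so assume $\mu>1$.

For $z\in(0,1]$, the argument of (4.11) applies with $\kappa=z^2$ and $\eta=z(1-z)\mu$. It yields $g(\lambda,z)\ge g^\mu(\lambda,z)$. For a single tree on the event $|V|\le\mu/2$, we have $A\ge V/\mu-2V^2/\mu^2$ and $S^2\le4/\mu^2$. Using $e^x\ge1+x$ on that event and Chebyshev's inequality for its complement, we find for $\lambda\ge1$ that

$$g(\lambda,z)\ge1-\frac{4+2\lambda+2\lambda^2}{\mu^2}\ge1-\frac{8\lambda^2}{\mu^2}.$$

Together with $g(\lambda,0)=1$ and $g(\lambda,1)\le1$, this gives two bounds for the forest:

$$E\big[1-e^{-\lambda^2S^2/2}\big]\le\frac{8\lambda^2}{\mu^2},$$

$$E\big[e^{-\lambda^2S^2/2}(e^{\lambda A/2}-1)^2\big]=g(\lambda,0)-2g(\lambda,\tfrac12)+g(\lambda,1)\le\frac{16\lambda^2}{\mu^2}.$$

The first bounds $E\min(\lambda^2S^2,1)$, and hence both $P(\lambda S>1)$ and $P(\lambda S|N|>1)$, by $C\lambda^2/\mu^2$. The second gives the same bound for $P(\lambda|A|>1,\ \lambda S\le1)$. By (2.2), $P(|T|>2/\lambda)\le C\lambda^2/\mu^2$ for $\lambda\ge1$. Therefore

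$$\psi(x)\le\min\Big\{1,\ \frac{C}{\mu^2\min(x,2)^2}\Big\}.$$

The integral of this bound over $(0,2K\mu)$ is at most $CK/\mu$. By Theorem 4, the remaining integral is at most $6K/\mu$. This proves (5.14). *Q.E.D.*

### 5.3 Averaging moments

The alternative to averaging solutions is to solve an averaged moment condition. For $b\ne0$, weight the leaf moments $a_j'(y-\theta d)$ by $\Sigma^{-1}b$. The resulting estimator has error

$$T_*=\frac{b'\Sigma^{-1}U}{b'\Sigma^{-1}D},$$

which is that of one tree of strength $\mu_*=(b'\Sigma^{-1}b)^{1/2}$. These weights require knowing the direction of $b$. They are equal when the trees are equally strong and $\Sigma$ has constant row sums.

We measure an error $t$ by $\delta(t)=|t|/\sqrt{1-2\rho t+t^2}$, its size relative to the standard deviation of $u_i-tv_i$. The criterion and the invariance argument below are in the spirit of Chamberlain (2007).

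**THEOREM 6.** *If $b\ne0$, then $P(\delta(T)\le x)\le P(\delta(T_*)\le x)$ for every $x$.*

*Proof:*
Let $Z=\zeta b+V+iG$ and $Z_*=b'\Sigma^{-1}Z/\mu_*$. Then $T_j=\rho+s\tan\arg Z_j$ and $T_*=\rho+s\tan\varphi_*$, where $\varphi_*=\arg Z_*$. Define $\varphi$ modulo $\pi$ by $\tan\varphi=\sum_jw_j\tan\arg Z_j$. Direct substitution gives $\delta(T)=|\sin(\varphi+\alpha)|/s$, and likewise for $T_*$.

Both events in the theorem are unchanged when $Z$ is replaced by $-Z$. Their probabilities can thus be computed under the centered law of $V+iG$, weighted by the symmetrized likelihood ratio

$$\Lambda=e^{-\mu_*^2/(2s^2)}\cosh\{\mu_*|Z_*|\cos(\varphi_*+\alpha)/s\}.$$

Under the centered law, replace $Z$ by $e^{i\Theta}Z$ with $\Theta$ independent and uniform, and condition on $Z$. Then $|Z_*|$ is fixed and $\varphi_*$ is uniform modulo $\pi$. So is $\varphi$, because $\sum_jw_j\tan(\Theta+u_j)$ is standard Cauchy for any constants $u_j$ (Williams (1969); Pillai and Meng (2016, Lemma 3.1)). The two events therefore have the same conditional probability. The event for $T_*$ is a set on which $\Lambda$ is largest, so it has the larger $\Lambda$-weighted probability. *Q.E.D.*

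When $\rho=0$, $\delta$ is increasing in $|t|$. Theorems 2 and 6 then place the forest between two single ratios:

$$E\,\ell(|T^{\mu_*}|)\le E\,\ell(|T|)\le E\,\ell(|T^{\min_jb_j}|)\qquad\text{for every }\ell\in\mathcal L .$$

As $b\to0$, both ends converge to the Cauchy risk.

## 6 Implications for the Empirical Application

The road construction study of Asher, Nekipelov, Novosad, and Ryan (2016) shows how easily weak leaves arise. It has binary variables and regrows each tree on a new split, so it does not satisfy Assumption 1, and the following calculation is only an illustration.

Their first stage is 0.196, with a standard error of 0.0185, on 10,086 villages. If it were homogeneous, a leaf with $n$ villages would have strength of about $10.6\sqrt{n/10086}$. Table 1 applies this formula to four leaves of the first tree that they display. The last column is the limit of $xP(|T|>x)$ at $\rho=0$, which is $(2/\pi)e^{-\mu^2/2}$. By Theorem 4 it is the same for one such tree and for 500.

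Table 1: Implied Leaf Strengths

| Villages in leaf | Strength $\mu$ | Tail constant |
|---|---|---|
| 122 | 1.2 | 0.32 |
| 268 | 1.7 | 0.14 |
| 558 | 2.5 | 0.03 |
| 3,014 | 5.8 | $3\times10^{-8}$ |

The largest leaf carries their main finding, and its tail is negligible. In the small leaves the tail is substantial, and resampling at the same leaf size cannot shrink its leading term.

## 7 Conclusion

We have derived the exact law of a forest of Wald ratios in the homoskedastic Gaussian model with fixed leaves. With uncorrelated errors, the forest is at least as accurate as its weakest tree under every increasing concave loss. For a given forest of equally strong, linearly independent trees and sufficiently weak instruments, this ranking holds for $|\rho|<1/2$ and fails for $|\rho|>1/2$. Averaging leaves the leading tail probability unchanged, and suitably weighted moments do at least as well in normalized error.

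Several questions remain open. We have not shown that the ordering at $\rho=0$ extends to first-order stochastic dominance of $|T|$. Nor have we shown that the thresholds for power losses guarantee a gain at every instrument strength. Heteroskedastic errors, and trees that reuse one another's estimation samples for splitting, would require new arguments.
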